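# Identifying Causal Normalizing Flows from Incomplete Data via Pattern Footprints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Normalizing Flow (CNF) can be recovered from data missing at random, without any fully observed record, if every variable is sometimes observed with all its parents. We determine how much of this *causal-family positivity* is needed. For graphs without v-structures, and any missingness patterns in which every pair of variables appears together, we give a necessary and sufficient graphical condition for generic identification of the joint distribution or of any marginal. The condition, *footprint positivity*, can be checked in polynomial time. When it holds for the joint, a generic distribution is the only maximizer of its observed-data likelihood. When it fails, no distribution in our smooth model is identified, and no genericity assumption on the fitted model repairs this. The criterion gives the exact number of entries a record needs: three for some graphs whose in-degree is half the number of variables, but $m+1$ for a Markov chain of order $m$. For arbitrary graphs, we show that pairs can suffice at any in-degree, and that observing every family is exactly what stable recovery requires.

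## 1 Introduction

Many studies cannot measure every variable on the same subject. Tests are ordered selectively, questionnaires are split, and datasets are merged. A causal model must then be learned from records that each show a few variables. Hoang et al. (2026) fit CNFs (Javaloy et al., 2023) to such records by observed-data likelihood. They prove that the joint distribution is recovered under causal-family positivity, which asks that each variable be observed together with its parents.

However, this condition is demanding for a node with many parents. It is necessary if *every* distribution must be recovered, but the standard counterexample has independent variables and says nothing about a typical model. When variables are dependent, an observed variable can stand in for missing ones, provided its relation to them is known. That relation must itself be learned from incomplete records, possibly through other stand-ins.

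In this work, we determine when this process succeeds, and we prove that when it stops, nothing more can be identified. The second part is the main difficulty. The remaining constraints are nonlinear integral equations in several unknown mechanisms, and the integral operators involved are injective. We construct new exact solutions by adapting the oscillatory corrections of Nash (1954).

We make four contributions:

1. For graphs without v-structures and pairwise overlapping patterns, we give an exact polynomial-time criterion for generic identification of any marginal (Theorem 1).
2. We prove that a Markov model can reproduce every small perturbation of marginals that properly contain no separator (Theorem 2).
3. For arbitrary graphs, we weaken causal-family positivity and show that it marks the boundary of stable recovery (Section 3.3).
4. We compute the number of entries per record needed by longitudinal models (Section 4).

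## 2 Background

**Causal normalizing flows.** Let $G$ be a Directed Acyclic Graph (DAG) on $V=\{1,\dots,d\}$, with causal families $F_i=\{i\}\cup\mathrm{pa}(i)$. After a fixed increasing change of coordinates, each variable lies in the unit interval. Let $\mathcal M$ be the set of all densities $p=\prod_i p^i$, where $p^i=p(x_i\mid x_{\mathrm{pa}(i)})$. We write $p_B$ for the marginal on $B$, and say that $p$ and $q$ *agree on* $B$ if $p_B=q_B$ almost everywhere.

Let $\mathcal P\subset\mathcal M$ consist of the densities that extend to strictly positive, smooth, 1-periodic functions. Each is a CNF of unrestricted capacity, with transformers built from its conditional distribution functions. In the $C^\infty$ topology, $\mathcal P$ is a closed subset of the open set of positive smooth functions, so it is completely metrizable. A subset is *residual* if it contains a countable intersection of dense open sets. A property is *generic* if it holds on a residual set.

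**Missingness.** A *pattern* is the set of variables observed in a record. Data are Missing At Random (MAR), and $\mathcal O$ denotes the set of patterns that occur. Each $O\in\mathcal O$ has probability $p_{\mathrm{miss}}(O\mid x_O)>0$ almost everywhere. A model $q$ gives the observed-data density

$$q_{\mathrm{obs}}(x_O,O)=q_O(x_O)\,p_{\mathrm{miss}}(O\mid x_O).$$

If $p$ is the truth, the excess population risk of $q$ is $\mathrm{KL}(p_{\mathrm{obs}}\Vert q_{\mathrm{obs}})$ (Hoang et al., 2026, proof of Theorem 1). Thus $q$ minimizes the risk exactly when it agrees with $p$ on every pattern, which we write $q\sim p$.

A set $A$ is *identified at* $p$ if every $q\in\mathcal M$ with $q\sim p$ agrees with $p$ on $A$. *Causal-family positivity* means that each $F_i$ lies in a pattern. *Pairwise overlap* means that every two variables lie in a common pattern, as in split questionnaires (Raghunathan & Grizzle, 1995).

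**Decomposable graphs.** We call $G$ *decomposable* if it has no v-structure, that is, if any two parents of a node are adjacent. We use the following standard facts (Lauritzen, 1996).

- Separation in the skeleton implies conditional independence. A positive density is in $\mathcal M$ exactly when it is a product of functions on cliques.
- The maximal cliques $C_t$, called *bags*, form a *junction tree*. This means that the bags containing any given node form a subtree (*running intersection*). We fix one such tree.
- An edge $e$ of the tree is labelled by its *separator* $S_e$, the intersection of its two bags. It separates the nodes on the two sides of $e$.
- The marginal on the union of the bags of a subtree is $\prod p_{C_t}/\prod p_{S_e}$, with both products taken over that subtree.

We call such a union a *region*. Its bags and separators are those of its subtree.

## 3 Method

In Sections 3.1 and 3.2, $G$ is decomposable and connected, with $d\ge2$. Components of a disconnected graph can be treated separately.

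### 3.1 Pattern Footprints

**Definition 1 (Footprint).** The *footprint* $B^U$ of a set $B$ on a set $U$ consists of the nodes of $U$ joined to $B$ by a skeleton path with no other node in $U$. Paths of length zero count, so $B\cap U\subseteq B^U$.

For strictly positive $p$, a node $z\notin S$ is *complete for* $S$ if $\mathbb E_p[g(X_S)\mid X_z]=0$ forces $g=0$ for every $p$-integrable $g$. This is impossible unless $\{z\}^S=S$. We call a strictly positive $p\in\mathcal M$ *nondegenerate* if $z$ is complete for $S$ whenever $z\notin S$ and $\{z\}^S=S$. Like faithfulness, this excludes only degeneracies that the graph does not force.

> **Proposition 1.** A generic $p\in\mathcal P$ is nondegenerate. (Proof in Appendix A.1.)

So a single scalar can stand in for a set of any size, once its conditional law given that set is known.

> **Lemma 1 (Cancellation).** Let $p,q\in\mathcal M$, let $z$ be complete for $S$ under $p$, and suppose $q_{S\cup\{z\}}=q_S\,p(x_z\mid x_S)$. Let $B$ be disjoint from $S\cup\{z\}$ and separated from $z$ by $S$. If $p$ and $q$ agree on $B\cup\{z\}$, they agree on $B\cup S$. (Proof in Appendix A.2.)

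Call a region $U$ *closed* if no footprint $O^U$, $O\in\mathcal O$, properly contains a separator of $U$. A single bag is always closed. If $U$ is not closed, some footprint holds a separator and one more variable. That variable can stand in for the separator, and the problem splits in two.

**Algorithm 1** (Is the target set $A$ identified?)

1. Start with the single region $V$.
2. While some current region $U$ is not closed, take a smallest separator of $U$ that is properly contained in some $O^U$. Delete an edge of $U$ with that label, splitting $U$ into regions $U_1$ and $U_2$.
3. Answer yes if each final region $U$ has $A^U\subseteq O^U$ for some $O\in\mathcal O$, and no otherwise.

There are fewer than $d$ splits, so the running time is polynomial in $d$ and $|\mathcal O|$.

> **Lemma 2 (Splitting).** Let $U$ be split as in Algorithm 1. Let $p$ be nondegenerate, and let $q\in\mathcal M$ agree with $p$ on every pair of variables and on every $O^U$. For any $B\subseteq V$, the two densities agree on $B^U$ if and only if they agree on both $B^{U_1}$ and $B^{U_2}$. (Proof in Appendix A.2.)

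### 3.2 MAR: Identification and Non-Identification

**Definition 2 (Footprint positivity).** *Footprint positivity* holds for $A$ if every closed region $U$ has $A^U\subseteq O^U$ for some $O\in\mathcal O$.

For $A=V$, this says that no region with two or more bags is closed, and that every bag is covered by the footprint of a pattern on it. Causal-family positivity implies both.

> **Theorem 1 (Exact criterion).** Assume pairwise overlap, and let $A\subseteq V$.
>
> (a) If footprint positivity holds for $A$, then $A$ is identified at every nondegenerate $p$.
>
> (b) If it fails, every nondegenerate $p\in\mathcal P$ is a $C^\infty$ limit of densities $q\in\mathcal P$ with $q\sim p$ and $q_A\ne p_A$. For $A=V$, this is true of **every** $p\in\mathcal P$.
>
> (c) If it fails, every residual subset of $\mathcal P$ contains $p\sim q$ with $p_A\neq q_A$.
>
> Algorithm 1 decides whether footprint positivity holds. (Proof in Appendix A.4.)

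Part (a) puts no smoothness or completeness assumption on the fitted model. Part (c) shows that such assumptions would not identify more. Parts (b) and (c) rest on the next result, which does not need pairwise overlap. Write $\chi_n(x)=e^{2\pi\mathrm i\,n\cdot x}$ and $\hat f(n)=\int f\chi_{-n}$ for $n\in\mathbb Z^V$.

> **Theorem 2 (Flexibility).** Let $\mathcal A$ be a nonempty family of subsets of $V$, none of which properly contains a separator. Let $N_0\subset\mathbb Z^V$ be finite. Let $q\in\mathcal P$, and let $\rho_j\to q$ in $C^\infty$ be smooth positive periodic densities, not necessarily in $\mathcal M$. Then there are $q_j\in\mathcal P$ with $q_j\to q$ such that, for large $j$, $q_j$ agrees with $\rho_j$ on every member of $\mathcal A$ and $\hat q_j=\hat\rho_j$ on $N_0$. (Proof in Appendix A.3.)

To adjust one Fourier coefficient, we add a small wave to each bag along a subtree. Neighbouring waves oscillate rapidly, with opposite phases, in all the variables of their separator. The oscillations cancel in the product of all the waves, leaving the desired change. Any partial product still oscillates and almost vanishes in the prescribed marginals. A fixed-point argument makes all the adjustments exact at once.

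**Missing Not At Random (MNAR).** The criterion also covers self-masking. Suppose a recorded request $O\in\mathcal O$ is drawn independently of $X$. Each requested $X_i$ is then revealed independently, with unknown probability $\omega_i(X_i)>0$.

> **Corollary 1.** Assume pairwise overlap and let $p$ be nondegenerate. A model $(q,\omega')$ with $q\in\mathcal M$ generates the same data as $(p,\omega)$ if and only if $\omega'=\omega$ almost everywhere and $q\sim p$. Footprint positivity is therefore again necessary and sufficient for generic identification. (Proof in Appendix A.5.)

### 3.3 Arbitrary Graphs

The next two results hold for every DAG, without pairwise overlap.

> **Proposition 2.** Suppose each node $i$ lies in a pattern $O$ such that every parent of $i$ is in $O$, or ends a directed path that starts in $O$ and contains no other parent of $i$. Then $V$ is identified at generic $p\in\mathcal P$. (Proof in Appendix A.5.)

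For example, suppose node 1 is the only root and edges join only consecutive layers. Then the $d-1$ patterns $\{1,i\}$ suffice, whatever the in-degrees. Identification of this kind is always ill-posed.

> **Proposition 3.** Suppose $p_{\mathrm{miss}}(O\mid x_O)\ge\eta>0$ for all $O\in\mathcal O$.
>
> (a) Under causal-family positivity, $\|q-p\|_1\le(2d/\eta)\|q_{\mathrm{obs}}-p_{\mathrm{obs}}\|_1$ for all $p,q\in\mathcal M$.
>
> (b) Otherwise, for every $p\in\mathcal P$ and every $s$, no estimator converges in $L^1$ at a polynomial rate uniformly over a $C^s$ neighbourhood of $p$ in $\mathcal P$.
>
> (Proof in Appendix A.5.)

### 3.4 Comparison to Earlier Identification Results

**Incomplete records.** The closest result is the sufficient condition of Hoang et al. (2026). Graphical criteria based on reweighting (Nabi et al., 2020; Guo & Nabi, 2026) start from fully observed records. Lee & Bareinboim (2020) derive causal effects from several marginals, using formulas valid for every positive distribution. Russo & Somers (2026) show that reports on separate causes of an outcome leave their interaction undetermined. That obstruction resembles our single-bag case. To our knowledge, the criterion and the obstruction from larger closed regions are new.

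**Completeness.** Lemma 1 is the usual completeness argument for instruments and data combination (Newey & Powell, 2003; Ridder & Moffitt, 2007). Genericity of completeness without graph constraints was studied by Chen et al. (2014) and Andrews (2017). Our notion of genericity follows the treatment of faithfulness by Boeken et al. (2024). Corollary 1 recovers $\omega$ as in D'Haultfœuille (2010) and Li et al. (2023). Proposition 3(a) is a subadditivity bound of the kind in Daskalakis & Pan (2017).

**Margins of Markov models.** Evans (2018) found the dimension of the margins of discrete Bayesian networks by perturbing several mechanisms together. Theorem 2 instead matches several infinite-dimensional marginals exactly, near every point of the model. Producing a slow correction as a product of fast oscillations is Nash's idea.

## 4 Examples

Let $\kappa(G)$ be the least $k\ge2$ such that the joint is generically identified when $\mathcal O$ consists of all $k$-element sets. Causal-family positivity needs $k=\max_i|F_i|$. Theorem 1 determines $\kappa(G)$ for every connected decomposable graph.

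### 4.1 Pairs

For such a graph, $\kappa(G)=2$ exactly when the skeleton is a tree. On a tree, pairs cover the families. Otherwise some bag has at least three nodes. Delete all junction-tree edges with one-node separators, and let $U$ be the region containing that bag. The footprint of a pair on $U$ has at most two nodes, so $U$ is closed and no footprint covers it.

### 4.2 Growing Memory

Let $d=2m\ge4$, and let each variable depend on the more recent half of its past:

$$\mathrm{pa}(i)=\{\lceil i/2\rceil,\dots,i-1\}.$$

The bags are $C_t=\{t,\dots,2t\}$, so causal-family positivity needs $d/2+1$ entries. On any region whose first bag is $C_t$, the set $\{1,2t-1,2t\}$ has footprint $C_t$. Footprint positivity follows, and $\kappa(G)=3$.

### 4.3 Fixed Memory

In a Markov chain of order $m\ge2$ with $d\ge m+2$, every separator has $m$ nodes. For $k\le m$ the region $V$ is closed, so $\kappa(G)=m+1$. Yet all pairs together with the single pattern $\{1,\dots,m+1\}$ suffice. Indeed, on a region starting at $t\ge2$, the pair $\{1,t+m\}$ has the first bag as its footprint.

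When $d=m+2$, the first and last variables are conditionally independent given the middle ones, and generically each is complete for them. An eigendecomposition in the style of Hu & Schennach (2008) would suggest that triples suffice. That argument must invert a compact operator. For $m\ge3$, Theorem 1(c) shows that injectivity alone cannot justify it here.

## 5 Conclusions and Limitations

For decomposable graphs under pairwise overlap, a marginal is generically identified exactly when repeated splitting recovers it. This can take far fewer entries per record than causal-family positivity. On every DAG, however, stable recovery of the joint requires that the families be observed.

**Limitations.** We do not have an exact criterion for graphs with v-structures, for patterns without pairwise overlap, or for patterns that occur on only part of the support. Our genericity is topological. Non-identification is proved for smooth periodic densities and flows of unrestricted capacity, so a narrower family, such as affine flows, may identify more.

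## A Proofs

### A.1 Generic Completeness

> **Lemma 3.** Let $G$ be any DAG, and let $S,W,Z$ be disjoint. Suppose each $s\in S$ ends a directed path that starts in $Z$ and whose interior avoids $S\cup W\cup Z$. For generic $p\in\mathcal P$, every integrable $g(x_S,x_W)$ with $\int g\,p_{S\cup W\cup Z}\,dx_S=0$ almost everywhere is zero almost everywhere.

*Proof.* Let $\nu=(\nu_s)_{s\in S}$ range over tuples of functions $1$, $1+\cos2\pi ax_s$ or $1+\sin2\pi ax_s$, with integers $a\ge1$. Put

$$T_\nu(p)=\prod_{s\in S}\nu_s\cdot\int\prod_{v\notin S}p^v\,dx_{V\setminus(S\cup W)}.$$

Let $\mathcal U_{\nu,j}$ be the set of $p$ for which some continuous complex $h(x_Z)$ satisfies

$$\Big\|\int h\,p_{S\cup W\cup Z}\,dx_Z-T_\nu(p)\Big\|_\infty<1/j.$$

These sets are open. If $p$ lies in all of them, then $\int g\,T_\nu(p)\,dx_S=0$ for all $\nu$ and almost every $x_W$. The products $\prod_s\nu_s$ span the trigonometric polynomials, and the other factor of $T_\nu(p)$ is positive and continuous. Hence $g=0$.

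It remains to show that $\mathcal U_{\nu,j}$ is dense. By truncating Fourier series, it suffices to approximate a $p$ whose kernels $p^v$ are trigonometric polynomials. For each node $v\notin Z$ on the given paths, choose a predecessor $v^-$ on one of them. This gives a forest rooted in $Z$, in which the nodes of $S$ are leaves. Call its other non-root nodes *inner*.

Let $\Delta(t)=\sum_{1\le|a|\le3^{d+1}}e^{2\pi\mathrm i at}$. For a large integer $L$, define $p_\varepsilon$ by the replacements

$$p^v\ \mapsto\ p^v\,\big[1+\varepsilon\Delta(L(x_v-x_{v^-}))\big]\qquad(v\text{ inner}),$$

$$p^s\ \mapsto\ p^s+2\varepsilon\cos(2\pi3^sLx_{s^-})\,(\nu_s-p^s)\qquad(s\in S).$$

The new kernels are normalized, and positive for small $\varepsilon$. So $p_\varepsilon\to p$ in $\mathcal P$ as $\varepsilon\to0$.

A term in the expansion of $p_\varepsilon$ is indexed by integers $a_v$ at the inner nodes and by $\sigma\in\{0,\pm1\}^S$. It has the form $\varepsilon^kQ_\sigma\chi_\xi$, where

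$$Q_\sigma=\prod_{s:\sigma_s\ne0}(\nu_s-p^s)\prod_{\text{other }v}p^v$$

and $\xi\in L\mathbb Z^V$ is supported on $Z$ and the inner nodes. Take $L$ larger than the degrees of all $Q_\sigma$. Multiply by $\chi_{-\zeta}$ with $\zeta\in L\mathbb Z^Z$, and integrate out $V\setminus(S\cup W)$. Only terms with $\xi=\zeta$ survive.

If $\xi$ vanishes at the inner nodes, then $a_v=-\sum_{s\text{ below }v}\sigma_s3^s$, and $\xi_z=L\sum_{s\text{ below }z}\sigma_s3^s$ for $z\in Z$. These coordinates determine $\sigma$, by uniqueness of balanced ternary expansions. So for each $\sigma$, some $h$ extracts exactly $\int Q_\sigma\,dx_{V\setminus(S\cup W)}$ from $p_\varepsilon$.

Summing over $\sigma\in\{0,1\}^S$ gives $T_\nu(p)$. Since $T_\nu(p_\varepsilon)\to T_\nu(p)$ uniformly, $p_\varepsilon\in\mathcal U_{\nu,j}$ for small $\varepsilon>0$. ∎

*Proof of Proposition 1.* Suppose $\{z\}^S=S$. Maximum cardinality search from $z$ orients the skeleton acyclically, with $z$ first and no v-structures (Tarjan & Yannakakis, 1984). This leaves $\mathcal P$ unchanged.

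A shortest path from $z$ to $s\in S$ avoiding $S\setminus\{s\}$ has no chord, and hence no collider. It is therefore directed away from $z$. Apply Lemma 3 with $Z=\{z\}$ and $W=\emptyset$, and intersect over the finitely many pairs $(z,S)$. ∎

### A.2 Cancellation and Splitting

*Proof of Lemma 1.* For bounded $\phi(x_B)$, put $g(x_S)=\int\phi\,(q_{B\cup S}-p_{B\cup S})\,dx_B$. Conditional independence gives

$$\int p(x_z\mid x_S)\,g\,dx_S=\int\phi\,(q_{B\cup\{z\}}-p_{B\cup\{z\}})\,dx_B=0.$$

Completeness, applied to $g/p_S$, gives $g=0$. As $\phi$ is arbitrary, the claim follows. ∎

*Proof of Lemma 2.* For $U'\subseteq U$ we have $(B^U)^{U'}=B^{U'}$, by cutting paths where they first enter $U$. So we may assume $B\subseteq U$. Let $S=U_1\cap U_2$ be the chosen separator. Both $U_1\setminus S$ and $U_2\setminus S$ are nonempty, because bags are maximal cliques.

Let $K$ be a connected component of the skeleton on $U\setminus S$. The bags of $U$ that meet $K$ lie in $K\cup S$ and on one side of the deleted edge. So some edge of $U$ joins a bag $C$ that meets $K$ to a bag that does not. Its separator lies in $S$, and equals $S$ by minimality. Thus $C$ contains $S$ and a node of $K$. It follows that every $z\in U\setminus S$ has $\{z\}^S=S$ and is complete for $S$. It also follows that

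$$B^{U_1}=\begin{cases}B&\text{if }B\subseteq U_1,\\(B\cap U_1)\cup S&\text{otherwise,}\end{cases}$$

and likewise for $U_2$.

Some $O^U$ contains $S$ and another node $z$, say in $U_1$. So $p$ and $q$ agree on $S\cup\{z\}$. For each $y\in U_2\setminus S$ they agree on $\{y,z\}$, hence on $S\cup\{y\}$ by Lemma 1. Using such a $y$ in place of $z$ gives the same conclusion on the other side. They therefore agree on $S\cup\{y\}$ for every $y\in U$.

If $B$ lies in $U_1$ or $U_2$, one of its footprints is $B$ and the other lies in $S$, so the claim holds. Otherwise $B$ has nodes outside $S$ on both sides. Agreement on $B$ then gives agreement on both footprints by Lemma 1. The converse follows from conditional independence given $S$. ∎

### A.3 Flexibility

*Proof of Theorem 2.* We may assume $N_0=-N_0$. Let $N$ consist of $N_0$ and all $n\in\mathbb Z^V$ supported in a member of $\mathcal A$. We must arrange that $\hat q_j=\hat\rho_j$ on $N$.

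Choose integers $\Lambda_j\to\infty$ so slowly that $\Lambda_j^k\|\rho_j-q\|_{C^k}\to0$ for every $k$. We drop the index $j$ and take it large. Let $r$ be the number of bags, $|n|=\max_v|n_v|$ and $\langle n\rangle=1+|n|$. Constants $C$ and $C_k$ do not depend on $j$.

**Step 1: the equations.** Call a separator *seen* if it belongs to $\mathcal A$. Delete the junction-tree edges with seen separators, and call the resulting subtrees *blocks*. Let $V_B$ be the union of the bags in block $B$.

A *block tree* is a tree on the sets $V_B$ that has the running intersection property and in which neighbours intersect in a seen separator. Contracting the blocks gives one. All block trees have the same multiset of edge labels. Indeed, if $k\ge1$ blocks contain a given set, exactly $k-1$ edge labels contain it.

An *assembly* is a nonempty set $H$ of blocks that is connected in some block tree. Fix such a tree for each $H$, and let $\tau_H$ be the induced subtree. Let $T_H$ be the set of bags of $H$, and $V_H$ their union. Let $\mathcal I$ be the set of pairs $(H,n)$ such that $n\in N$ and $H$ has the fewest blocks among assemblies with $\operatorname{supp}n\subseteq V_H$. Minimality has the following consequence.

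> $(\ast)$ Let $(H,n)\in\mathcal I$ with $|H|\ge2$, and suppose all edges of $\tau_H$ at a block $B\in H$ have the same label $S$. Then $n_v\neq0$ for some $v\in V_B\setminus S$, and $v$ lies in no other block of $H$.

If there were no such $v$, choose one $\tau_H$-neighbour $B'$ of $B$ and reattach the other $\tau_H$-neighbours of $B$ to $B'$. Labels and running intersection are preserved. Then $H\setminus\{B\}$ is a smaller assembly covering $\operatorname{supp}n$, a contradiction. The last assertion of $(\ast)$ follows from running intersection.

Write $q_{V_B}=\prod_{t\in B}\psi_t$ with smooth positive functions $\psi_t(x_{C_t})$. For real perturbations $\delta_t(x_{C_t})$, define

$$D_H=\prod_{e\in\tau_H}\rho_{S_e},\qquad m_H=D_H^{-1}\prod_{t\in T_H}(\psi_t+\delta_t).$$

It suffices to find $\delta_t\to0$ in $C^\infty$ such that

$$\hat m_H(n)=\hat\rho(n)\qquad\text{for all }(H,n)\in\mathcal I.\tag{1}$$

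To see this, note that the single-block equations make each $m_{\{B\}}$ a positive density with marginal $\rho_S$ on every seen $S\subseteq V_B$. Let $q_j$ be $m_H$ for the assembly of all blocks. Its denominator does not depend on the block tree. Integrating out leaves of the appropriate block tree shows that $q_j$ is a density with marginal $m_H$ on each $V_H$. Hence $\hat q_j=\hat\rho$ on $N$. Moreover, $q_j$ factorizes over cliques and converges to $q$.

**Step 2: the waves.** Join the bags of each assembly $H$ into a labelled tree $\Gamma_H$ as follows. Keep the edges inside its blocks. For each edge of $\tau_H$ with label $S$, add an edge labelled $S$ between two bags containing $S$, one from each of the two blocks. Such bags exist: $S$ lies in some bag, and hence in the nearest bag of any block that contains $S$.

Orient $\Gamma_H$ arbitrarily. Assign each factor of $D_H$ to one end of its edge, so that $D_H=\prod_{t\in T_H}w_{H,t}(x_{C_t})$.

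A *link* is a pair $(\alpha,e)$ with $\alpha=(H,n)\in\mathcal I$ and $e$ an edge of $\Gamma_H$. The *size* of $\alpha$ and of its links is $\langle n\rangle$. We choose positive integers $\lambda_{\alpha,e}\le C\langle n\rangle^C$ with the following property.

> $(\ast\ast)$ Every nontrivial integer combination of the $\lambda$'s, with coefficients of absolute sum at most $r^2$, has modulus at least the largest size of a link occurring in it.

To do so, list the links by nondecreasing size and choose greedily. If the $k$-th link has size $J$, then $k\le CJ^d$, and $(\ast\ast)$ excludes at most $4r^2J(2k)^{r^2}$ values.

For $\alpha=(H,n)$, write $n=\sum_{t\in T_H}n^{(t)}$ by assigning each nonzero coordinate to one bag that contains it. Put

$$\xi_{\alpha,t}=n^{(t)}+\Lambda\sum_{e\ni t}\pm\lambda_{\alpha,e}\mathbf 1_{S_e},$$

with sign $+$ at the tail of $e$ and $-$ at its head. Then $\xi_{\alpha,t}$ is supported in $C_t$, and $\sum_t\xi_{\alpha,t}=n$.

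The unknown is $c\in\mathbb C^{\mathcal I}$ with $\sum_\alpha|c_\alpha|^{1/r}\le1$. Factor $c_\alpha=\prod_{t\in T_H}a_{\alpha,t}$ into numbers of equal modulus, with one fixed factor carrying the phase. Each $a_{\alpha,t}$ is continuous in $c_\alpha$ and has modulus at most $|c_\alpha|^{1/r}$. Define

$$\delta_t=\sum_{\alpha=(H,n):\ t\in T_H}w_{H,t}\cdot2\operatorname{Re}(a_{\alpha,t}\chi_{\xi_{\alpha,t}}),\qquad g_H=\sum_{n:\ (H,n)\in\mathcal I}2\operatorname{Re}(c_{H,n}\chi_n).$$

These series converge absolutely and uniformly.

**Step 3: expansion.** A term of $m_H$ selects, at each bag, either $\psi_t$ or an index $\beta=(H',n')$ with a sign. The minus sign stands for the complex conjugate. For a selected $\beta$, let $\sigma_\beta(t)$ be its sign at $t$, and zero at bags of $T_{H'}$ where it is not selected.

The link $(\beta,e)$ enters the total frequency with coefficient $\sigma_\beta(\text{tail})-\sigma_\beta(\text{head})$. Call the link *uncancelled* if this is nonzero. Call $\beta$ *broken* if it has an uncancelled link, and *whole* otherwise.

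Since $\Gamma_{H'}$ is connected, a whole index is selected with one sign on all of $T_{H'}$. In particular $H'\subseteq H$. Summing over whole indices with assembly $H'$, and over both signs, gives $D_{H'}g_{H'}$.

Group the terms by their *broken part* $\theta$, which lists the bags carrying broken indices, together with those indices and signs. We obtain

$$m_H=m_H^0+g_H+R_H+\sum_{\theta\neq\emptyset}a_\theta\,\chi_{\xi_\theta}W_\theta.\tag{2}$$

The pieces are as follows.

- The unperturbed term is $m_H^0=q_{V_H}\prod_{e\in\tau_H}q_{S_e}/\rho_{S_e}$.
- The number $a_\theta$ is the product of the amplitudes in $\theta$, and $\xi_\theta$ is the signed sum of their frequencies. We have $\sum_\theta|a_\theta|\le3^r$.
- The functions $R_H$ and $W_\theta$ are polynomials, from a fixed finite list, in the $\psi_t$, the $\rho_S^{\pm1}$ and the $g_{H'}$ with $H'\subsetneq H$. Every monomial of $R_H$ contains some $g_{H'}$.

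**Step 4: broken terms.** We claim that for every $(H,n)\in\mathcal I$ and every nonempty broken part $\theta$ of $m_H$,

$$\hat W_\theta(n-\xi_\theta)=0\qquad\text{or}\qquad\Lambda\langle n\rangle\le C\,|n-\xi_\theta|^C.\tag{3}$$

Let $\beta=(H',n')$ be a broken index of largest size, say $J$. Then $|\xi_\theta|\le C\Lambda J^C$. If $v$ lies in the label of an uncancelled link of $\beta$, then $(\ast\ast)$ gives $|(\xi_\theta)_v|\ge\Lambda J-rJ$. Such a $v$ exists, because separators of a connected graph are nonempty.

Suppose first that $n\in N_0$, or that $n_v=0$ for one such $v$. Then $|n-\xi_\theta|\ge\Lambda J/2$ for large $\Lambda$. Together with $|n|\le|n-\xi_\theta|+C\Lambda J^C$, this gives the inequality in (3).

Otherwise $\operatorname{supp}n$ lies in a member of $\mathcal A$ and contains the label of every uncancelled link of $\beta$. By the hypothesis on $\mathcal A$, all these labels equal one seen separator $S=\operatorname{supp}n$. Since $S$ lies in a bag, $H$ consists of a single block $B$.

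Edges inside $B$ have unseen labels, so $\beta$ has no uncancelled link there. Hence $\beta$ is selected with one sign on all of $B$, and nowhere else. Since $\beta$ is broken, $|H'|\ge2$. Every edge of $\tau_{H'}$ at $B$ gives an uncancelled link, and so has label $S$.

By $(\ast)$, some $v\in V_B\setminus S$ has $(\xi_\theta)_v=\pm n'_v\ne0$, while $n_v=0$. But $W_\theta=\prod_{t\in B}w_{H',t}$ is a power of $\rho_S$ and does not depend on $x_v$. Thus $\hat W_\theta(n-\xi_\theta)=0$, which proves (3).

**Step 5: a fixed point.** For $(H,n)\in\mathcal I$, define

$$\Phi_{H,n}(c)=\tfrac12\big(\hat\rho(n)-\hat m_H(n)+\hat g_H(n)\big).$$

By (2),

$$2\Phi_{H,n}(c)=\widehat{(\rho_{V_H}-m_H^0)}(n)-\hat R_H(n)-\sum_{\theta\ne\emptyset} a_\theta\hat W_\theta(n-\xi_\theta).\tag{4}$$

Call a bound $b(n)$ *negligible* if, for every $k$, $\sup_n(\Lambda\langle n\rangle)^kb(n)$ is finite and tends to zero as $j\to\infty$. By recursion on $|H|$, let $b_H(n)$ be the supremum of $|\Phi_{H,n}(c)|$ over all $c$ such that

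$$\sum_\alpha|c_\alpha|^{1/r}\le1,\qquad |c_{H',n'}|\le b_{H'}(n')\ \text{ whenever }H'\subsetneq H.$$

We show by induction that $b_H$ is negligible, taking the three terms of (4) in turn.

- The first is negligible because $\|\rho_{V_H}-m_H^0\|_{C^k}\le C_k\|\rho-q\|_{C^k}$.
- For $H'\subsetneq H$, the induction hypothesis gives $\|g_{H'}\|_{C^k}=o(\Lambda^{-l})$ for all $k$ and $l$, uniformly in $c$. The same then holds for $R_H$, so the second term is negligible.
- It follows also that the $W_\theta$ are uniformly bounded in every $C^k$. By (3), the third term is at most $C_k(\Lambda\langle n\rangle)^{-k}$ for every $k$. This is negligible because $\Lambda\to\infty$.

For large $j$ we therefore have $\sum_{(H,n)}b_H(n)^{1/r}\le1$. So $\Phi$ maps the set $\{c:|c_{H,n}|\le b_H(n)\text{ for all }(H,n)\}$ into itself. This set is convex and compact in the product topology. The map $\Phi$ is continuous on it by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $c$.

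Since $\rho$, $m_H$ and $g_H$ are real, the fixed point satisfies $c_{H,-n}=\overline{c_{H,n}}$. Hence $\hat g_H(n)=2c_{H,n}$, and $c=\Phi(c)$ becomes (1). Finally,

$$\|\delta_t\|_{C^k}\le C_k\sum_{(H,n)}b_H(n)^{1/r}\big(\Lambda\langle n\rangle^C\big)^k\longrightarrow0$$

for every $k$, as Step 1 required. ∎

### A.4 The Exact Criterion

*Proof of Theorem 1.* **(a)** Let $q\sim p$. By pairwise overlap, $p$ and $q$ agree on all pairs. Applying Lemma 2 at each split of Algorithm 1, they agree on $O^U$ for every pattern $O$ and every region $U$ that the algorithm creates. The final regions are closed, so they agree on $A^U$ for each of them. Undoing the splits with Lemma 2, they agree on $A^V=A$.

**(b)** Let $U$ be closed, with $A^U$ contained in no $O^U$. For a smooth positive periodic density $g(x_U)$ that factorizes over the bags of $U$, put

$$g\star p=g\,\frac{p}{p_U}=g\prod_Kp(x_K\mid x_{\partial K}).$$

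Here $K$ ranges over the components of the skeleton on $V\setminus U$, and $\partial K\subseteq U$ is the set of neighbours of $K$. This density factorizes over cliques, so it lies in $\mathcal P$. We have

$$O^U=(O\cap U)\cup\bigcup_{K:\,K\cap O\ne\emptyset}\partial K,$$

so the marginal of $g\star p$ on $O$ depends on $g$ only through $g_{O^U}$.

Apply Theorem 2 on $U$, with $\mathcal A=\{O^U:O\in\mathcal O\}$, $n^*=\mathbf 1_{A^U}$, $N_0=\{n^*\}$ and

$$\rho_j=p_U+j^{-1}\cos(2\pi n^*\cdot x).$$

The cosine integrates to zero in the marginal on each $O^U$. We obtain $g_j\to p_U$ that agree with $p$ on every $O^U$, but not on $A^U$. Thus $q_j=g_j\star p$ satisfies $q_j\to p$, $q_j\sim p$ and $q_j\ne p$. This settles $A=V$.

Now let $p$ be nondegenerate, and suppose $q_j$ agrees with $p$ on $A$. Take a component $K$ that meets $A$, and $z\in A\cap K$. Then $z$ is complete for $\partial K$, and its conditional law given $\partial K$ is the same under both densities. By Lemma 1 they agree on $(A\setminus K)\cup\partial K$. Repeating this for every such $K$ gives agreement on $A^U$, a contradiction.

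**(c)** Keep $U$ as in (b). Let $\mathcal Z$ be the set of pairs $(p,q)\in\mathcal P^2$ that agree on every $O^U$ and satisfy $p/p_U=q/q_U$. Every such pair has $p\sim q$. The set $\mathcal Z$ is closed in $\mathcal P^2$, hence completely metrizable.

Let $(p,q)\in\mathcal Z$ and $p_j\to p$ in $\mathcal P$. Apply Theorem 2 on $U$ to $\rho_j=q_U+(p_j)_U-p_U$. This gives $g_j\to q_U$ with $(p_j,g_j\star p_j)\in\mathcal Z$, and these pairs converge to $(p,q)$. So under the first projection, the preimage of a dense open subset of $\mathcal P$ is dense and open in $\mathcal Z$. By symmetry, the same holds for the second projection.

By Baire's theorem, $\mathcal R^2\cap\mathcal Z$ is dense in $\mathcal Z$ for every residual $\mathcal R\subseteq\mathcal P$. The pairs in $\mathcal Z$ that differ on $A$ form an open set, which is nonempty by Proposition 1 and the construction in (b). It therefore meets $\mathcal R^2$.

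**The algorithm.** If it answers no, a final region violates footprint positivity. If it answers yes, the proof of (a), which uses only the final regions, shows that $A$ is identified at every nondegenerate $p$. Footprint positivity then holds by (b) and Proposition 1. ∎

### A.5 Self-Masking and Arbitrary Graphs

*Proof of Corollary 1.* For $B\subseteq O$, consider the event that all of $B$ is revealed. Equality of the data laws gives

$$q_B\prod_{i\in B}\omega_i'=p_B\prod_{i\in B}\omega_i.$$

Take $B=\{z\}$ and $B=\{i,z\}$, with $z$ adjacent to $i$. Combining the two identities gives $\mathbb E_p[\omega_i(X_i)/\omega'_i(X_i)\mid X_z]=1$. The ratio is therefore integrable, and completeness gives $\omega'_i=\omega_i$. The displayed identity then gives $q\sim p$. The converse is immediate. ∎

*Proof of Proposition 2.* For each $i$, take the given pattern $O$, and put $W=\mathrm{pa}(i)\cap O$ and $S=\mathrm{pa}(i)\setminus O$. Shorten the given paths so that only their first nodes lie in $O$, and let $Z$ be the set of these first nodes. A generic $p$ satisfies the conclusion of Lemma 3 for all $i$.

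Let $q\sim p$, and assume by induction that they agree on the nodes preceding $i$ in a topological order. These include $S\cup W\cup Z$. Agreement on $\{i\}\cup W\cup Z\subseteq O$ gives

$$\int(q^i-p^i)\,p_{S\cup W\cup Z}\,dx_S=0.$$

Integrate against a bounded function of $x_i$ and apply Lemma 3. This gives $q^i=p^i$ almost everywhere. ∎

*Proof of Proposition 3.* **(a)** Replacing one kernel at a time gives

$$\|q-p\|_1\le\sum_i\int p_{\mathrm{pa}(i)}\,|q^i-p^i|\le2\sum_i\|q_{F_i}-p_{F_i}\|_1.$$

Each norm in the last sum is at most $\eta^{-1}\|q_{\mathrm{obs}}-p_{\mathrm{obs}}\|_1$.

**(b)** Suppose no pattern contains $F_i$. For a large integer $L$, obtain $q_L\in\mathcal P$ by adding $L^{-s-1}\cos(2\pi L\sum_{v\in F_i}x_v)$ to the kernel $p^i$. Then $\|q_L-p\|_{C^s}\to0$, and $\|q_L-p\|_1\ge cL^{-s-1}$ for some $c>0$.

Every pattern omits a variable of $F_i$. Integrating by parts in that variable gives $\|(q_L)_{\mathrm{obs}}-p_{\mathrm{obs}}\|_1=O(L^{-k})$ for every $k$.

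With $M$ records, take $L=\lceil M^\gamma\rceil$ for any $\gamma>0$. The total variation distance between the two sample laws tends to zero, while the densities are at distance of order at least $M^{-\gamma(s+1)}$. So any estimator errs by half this distance under one of them, with probability at least $1/2-o(1)$. Since $\gamma$ is arbitrary, no polynomial rate is possible. ∎
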